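\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Sour}{\mathcal S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\eps}{\varepsilon}
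\title{Sharing Long Secrets When Every One-Bit Extractor\\ Can Be Made Almost Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Answering a question of Bosley and Dodis (TCC 2007), Aggarwal (2026) showed
that perfect two-out-of-two sharing of long secrets is possible with a class
of sources for which every deterministic one-bit extractor has error at least
$1/6$. His class still yields a coin of bounded bias.

We raise the error to $1/2-\eps$ for every $\eps>0$; a constant function has
error $1/2$. Our scheme is perfectly correct and perfectly private. It shares
a $b$-bit secret into two shares of $O(b+\log(1/\eps))$ bits, using flat
sources of high min-entropy on $d=O(b+\eps^{-1}\log(1/\eps))$ bits. The
dependence on $\eps$ is optimal up to the logarithm: if $b\ge2\log d+O(1)$,
every class that supports perfect two-out-of-two sharing has an extractor with
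error $1/2-\Omega(1/d)$. We also find the best constant when, as in Aggarwal's
scheme, the source is only a constant number of bits longer than the secret.
That constant is $1/4$. Sources and shares of $b+O(\log(1/\eta))$ bits can
force error $1/4-\eta$, and error $1/4+o(1)$ is always achievable when
$d=b+O(1)$ and $b\to\infty$.
\end{abstract}

\section{Introduction}
Information-theoretic schemes are usually designed for uniformly random coins.
A real device may offer much less: a single sample from a distribution about
which we know only that it lies in a certain \emph{class} of sources. High
min-entropy is too weak a promise for privacy~\cite{MP90,DOPS04}, whereas a
class with a deterministic extractor is as good as uniform randomness. Between
these extremes one would like to know how much randomness can be extracted
from a class merely because it supports a given task.

For encryption the answer is due to Bosley and Dodis~\cite{BD07}. A class of
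sources on $d$ bits that supports perfect encryption of $b$-bit messages, with
$b$ well above $\log d$, yields almost $b$ nearly uniform bits. They asked
whether two-out-of-two secret sharing has a similar consequence.

\paragraph{Sharing does not imply extraction.}
Aggarwal~\cite[Theorem~1.1]{Agg26} recently showed that it does not. He gave a
perfect scheme for $b$-bit secrets, with $(b+1)$-bit shares, and a class of
flat sources on $b+2$ bits on which every one-bit extractor has error at least
$1/6$. He also showed that $1/6$ is exact for this class. Thus one fixed
function turns each of his sources into a coin whose probability of heads lies
between $1/3$ and $2/3$. For very short secrets even such a coin is
unavailable~\cite{DS02,BD07}. For long secrets the following weaker form of
the question of Bosley and Dodis remains:
\begin{quote}
\emph{Does two-out-of-two sharing of long secrets require at least a coin of
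bounded bias?}
\end{quote}

\subsection{Our results}
We show that it does not. We call the dealer's random input the \emph{key},
and we use the model of~\cite{BD07,ACOR22,Agg26}, recalled in
Section~\ref{sec:model}. All schemes in this paper are two-out-of-two.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $b\ge1$ and
$0<\eps\le1/4$, and put $d_*=C\bigl(b+\eps^{-1}\log(1/\eps)\bigr)$. For every
integer $d\ge4d_*$ there are a source class $\Sour$ on $\{0,1\}^d$ and a
perfectly correct scheme for $b$-bit messages, perfectly private for $\Sour$,
such that:
\begin{enumerate}
\item each share has $O(b+\log(1/\eps))$ bits;
\item every distribution in $\Sour$ is flat and has min-entropy at least
$d-d_*$;
\item for every $\ell\ge1$ and every $\Ext:\{0,1\}^d\to\{0,1\}^\ell$,
\[
 \max_{P\in\Sour}\TV(\Ext(K),U_\ell)\ge\frac12-\eps,\qquad K\sim P.
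\]
\end{enumerate}
Sharing and reconstruction run in time polynomial in $d$.
\end{theorem}

For $\ell=1$, item~3 says that every Boolean function of the key takes a
single value with probability at least $1-\eps$ on some source in the class.
Keys of length $O(b)$ already give $\eps=O(\log b/b)$, with entropy rate as
close to $1$ as desired. The next theorem shows that this is optimal up to the
logarithmic factor, over all schemes and all source classes.

\begin{theorem}[A very biased coin can always be extracted]\label{thm:upper}
Suppose that a perfectly correct scheme for $b$-bit messages is perfectly
private for a class $\Sour$ on $\{0,1\}^d$, and that $b\ge2\log(d+1)+11$. Then
some $\Ext:\{0,1\}^d\to\{0,1\}$ has error at most $1/2-2^{-16}/(d+1)$ on every
source in $\Sour$.
\end{theorem}

Let $e(b,d)$ be the supremum of the least achievable one-bit extraction error,
taken over all classes on $\{0,1\}^d$ that support perfect sharing of $b$
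bits. For a suitable constant $C'$, the two theorems give
\[
 \frac12-O\Bigl(\frac{\log d}{d}\Bigr)\ \le\ e(b,d)\ \le\
 \frac12-\Omega\Bigl(\frac1d\Bigr)
 \qquad\text{whenever }C'b\le d\le2^{b/2-7}.
\]

\paragraph{Short keys.}
The keys and shares in Theorem~\ref{thm:main} are longer than those
of~\cite{Agg26}, by a constant factor when $\eps$ is fixed. If only a constant
additive overhead is allowed, the bound $1/6$ can still be improved, and the
limit is exactly $1/4$.

\begin{theorem}[Short keys]\label{thm:short}
\leavevmode
\begin{enumerate}
\item For every $b\ge1$ and $0<\eta<1/4$ there is a perfectly correct scheme
for $b$-bit messages, with keys and shares of $b+O(\log(1/\eta))$ bits, that
is perfectly private for a class of flat sources of min-entropy at least $b$
on which every extractor has error at least $1/4-\eta$.
\item Let $b\ge2$. If a perfectly correct scheme for $b$-bit messages is
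perfectly private for a class on $\{0,1\}^d$, then the class has a one-bit
extractor with error at most
\[
 \frac14+O\Biggl(\sqrt{\frac{2^{d-b}\log b}{b}}\Biggr).
\]
\end{enumerate}
\end{theorem}

In particular, no constant error above $1/4$ can be forced with keys of length
$b+O(1)$ as $b$ grows. We do not determine $e(b,d)$ for $d$ between about
$b+\log b$ and $C'b$, nor whether Theorem~\ref{thm:main} holds with shares of
$(1+o(1))b$ bits.

\subsection{Technical overview}
We describe the proof of Theorem~\ref{thm:main}. Let $F(m,k)$ and $G(m,k)$ be
the two shares of message $m$ under key $k$.

\paragraph{Removing the extractor.}
Perfect privacy is a system of linear constraints on the source. It says that
the source gives mean zero to every function
\[
 \varphi(k)=\sum_m\bigl(f_m(F(m,k))+g_m(G(m,k))\bigr)
 \quad\text{with}\quad\sum_mf_m=\sum_mg_m=0 .
\]
Suppose that an extractor outputs each bit with probability at least $\eps$ on
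all such sources. Linear programming duality gives one function of this form
for each output. The resulting pair $\Phi(k)\in\R^2$ has both coordinates at
most $1$, and at every key one coordinate is at most $-\eps$. So it suffices to
design a scheme in which every pair $\Phi$ bounded above by $1$ is nearly
nonnegative at some key.

\paragraph{Interpolating between left and right keys.}
As in~\cite{Agg26}, there are left keys, whose second share is a constant $w$,
and right keys, whose first share is a constant $z$. The values of $\Phi$ on
left keys average to zero, as do its values on right keys. In the plane this
forces some segment from a left value to a right value to meet the nonnegative
quadrant. We would like every point of the segment to be the value of a key.

To this end we let a key act as a left key on some messages and as a right key
on the others. Since $\Phi$ is a sum over messages, a fair-division theorem of
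Stromquist and Woodall~\cite{SW85} reaches any point of the segment by cutting
the message space into a constant number of intervals. The rounding error is
the contribution of a constant number of single messages.

\paragraph{Patching the influential messages.}
A single message may contribute a lot. Indeed, the extractor of Bosley and
Dodis looks at only one message. We show, however, that the bound $\Phi\le1$
leaves only $O(1/\eps)$ messages with contribution above $\Omega(\eps)$. Our
constant shares carry no tag and come from the same alphabet as the others. On
an influential message we can therefore hand the first party a share $x$ with
$f_m(x)\approx f_m(z)$, or do the same for the second party, and the
contribution disappears. Deleting large contributions preserves the zero
average, because $f_m(x)-f_m(z)$ is antisymmetric in $x$ and $z$. A key names
each patched message by a hash value and picks the new share from a short
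pairwise independent list. Each patch then costs only $O(\log(1/\eps))$ bits.

\subsection{Related work}
The closest work is~\cite{Agg26}. The idea of left and right keys comes from
there, and the scheme in Section~\ref{sec:short} is the three-key gadget of
that paper with the central keys placed on the edges of an expander. That
paper also treats two-out-of-$n$ and $r$-out-of-$r$ sharing, which we do not
consider.

Errors close to $1/2$ were known for short messages, even for encryption. This
was shown by Dodis and Spencer~\cite{DS02} for one bit, and by Bosley and
Dodis~\cite{BD07} for $b\le\log d-\log\log d-O(1)$. From~\cite{BD07} we take
the approach of studying all private sources of a fixed scheme by linear
programming duality, and the use of random functions of a ciphertext as
extractors. Dodis, Pietrzak, and Przydatek~\cite{DPP06} separated sharing from
encryption for one-bit messages. Our Lemma~\ref{lem:flat} follows their idea
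of raising the entropy by enlarging the key space. Our reconstruction map is
an affine form of the inner product, whose mixing properties go back to Chor
and Goldreich~\cite{CG88}.

In the positive direction, Aggarwal, Chung, Obremski, and
Ribeiro~\cite{ACOR22} obtain extractors from sharing schemes that are also
leakage-resilient or non-malleable. Dodis and Yao~\cite{DY15} obtain from
ordinary sharing an extractor that is allowed to fail. The extractors in
Theorems~\ref{thm:upper} and~\ref{thm:short} need only perfect privacy and
always output a bit.

\paragraph{Organization.}
Section~\ref{sec:model} gives the definitions and four general lemmas.
Theorems~\ref{thm:main}, \ref{thm:upper}, and~\ref{thm:short} are proved in
Sections~\ref{sec:construction}, \ref{sec:upper}, and~\ref{sec:short},
respectively.

\section{Definitions}\label{sec:model}
Logarithms are binary, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are
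absolute. We write $U_\ell$ for the uniform distribution on $\{0,1\}^\ell$ and
$\TV$ for statistical distance. A distribution $P$ has min-entropy
$-\log\max_kP(k)$, and it is \emph{flat} if it is uniform on its support. For
$\bp\in\R^2$, the norm $|\bp|$ is the maximum norm. Inequalities between
vectors hold coordinatewise, and a scalar $t$ that is compared with or added
to a vector stands for $(t,t)$.

\begin{definition}[Sharing from a source class]
A \emph{scheme} has a message set $\M$ of size $B=2^b$, a finite key set $\K$,
and deterministic maps $F,G$ from $\M\times\K$ to finite share alphabets. It is
\emph{perfectly correct} if some map $\Rec$ satisfies
$\Rec(F(m,k),G(m,k))=m$ for all $m$ and $k$. A distribution $P$ on $\K$ is
\emph{private} if, for $K\sim P$, neither the distribution of $F(m,K)$ nor that
of $G(m,K)$ depends on $m$. The scheme is \emph{perfectly private} for a
nonempty class $\Sour$ if every $P\in\Sour$ is private.
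\end{definition}

\begin{definition}[Extraction error]
The \emph{error} of $\Ext:\K\to\{0,1\}^\ell$ on $\Sour$ is
$\err(\Ext,\Sour)=\sup_{P\in\Sour}\TV(\Ext(K),U_\ell)$, where $K\sim P$.
\end{definition}

Discarding output bits cannot increase the error, so we prove lower bounds
only for $\ell=1$. In that case the error on $P$ is $1/2$ minus the
probability of the less likely output.

\begin{lemma}[Min-entropy]\label{lem:entropy}
Let $P$ be private for a perfectly correct scheme. Then every value of either
share, and hence every key, has probability at most $1/B$.
\end{lemma}
\begin{proof}
Let $\mu$ and $\nu$ be the distributions of the two shares, and fix $x$. Then
\[
 B\mu(x)=\sum_y\sum_m\Pr[F(m,K)=x,\ G(m,K)=y]\le\sum_y\nu(y)=1,
\]
since for each $y$ only $m=\Rec(x,y)$ contributes. The second share is
symmetric.
\end{proof}

A \emph{null test} is a function $\varphi:\K\to\R$ of the form
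\begin{equation}\label{eq:test}
 \varphi(k)=\sum_{m\in\M}\bigl(f_m(F(m,k))+g_m(G(m,k))\bigr),
\end{equation}
where $\sum_mf_m(x)=0$ for every $x$ and $\sum_mg_m(y)=0$ for every $y$. Null
tests form a linear space. A private distribution gives mean zero to each of
them. The converse also holds, as one sees by taking $f_m=-f_{m'}$, or
$g_m=-g_{m'}$, to be the indicator of one share value and all other functions
to be zero. For $\eps>0$ let
\[
 \mathcal Z_\eps=\{\bp\in\R^2:\ \bp\le1-\eps,\text{ and some coordinate of $\bp$
 is at most }-\eps\}.
\]

\begin{lemma}[Duality]\label{lem:dual}
Let $\mathcal L$ be a linear space of functions on $\K$, and suppose that the
set $\mathcal P$ of distributions giving mean zero to all of $\mathcal L$ is
nonempty. If $\Ext:\K\to\{0,1\}$ outputs each bit with probability at least
$\eps$ under every $P\in\mathcal P$, then there is
$\Phi=(\varphi^0,\varphi^1)\in\mathcal L^2$ with $\Phi(k)\in\mathcal Z_\eps$ for
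all $k$.
\end{lemma}
\begin{proof}
For $i\in\{0,1\}$, linear programming duality gives
\[
 \min_{P\in\mathcal P}\Pr[\Ext(K)=i]
 =\max\{t:\ t+\varphi\le\ind[\Ext=i]\text{ for some }\varphi\in\mathcal L\}.
\]
Choose $\varphi^i\in\mathcal L$ with $\varphi^i\le\ind[\Ext=i]-\eps$.
\end{proof}

A nonzero function $\omega:\K\to\R_{\ge0}$ is a \emph{private weighting} if
$\omega/\|\omega\|_1$ is private.

\begin{lemma}[Flattening]\label{lem:flat}
Let the keys of a perfectly correct scheme be encoded by $d_0$ bits, and let
$\mathcal W$ be a family of private weightings with values in
$\{0,1,\dots,2^{t-1}\}$. Suppose that for every $\Ext:\K\to\{0,1\}$, some
$\omega\in\mathcal W$ gives one of the two outputs at most an $\eps$ fraction of
its weight. Then there is a perfectly correct scheme with the same shares and
with keys in $\{0,1\}^{d_0+t}$ that is perfectly private for a class of flat
sources on which every extractor has error at least $1/2-\eps$. Each of these
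sources has support size $\|\omega\|_1$ for some $\omega\in\mathcal W$.
\end{lemma}
\begin{proof}
The new scheme ignores the last $t$ bits, and treats a string that encodes no
key as some fixed key. The class consists of the uniform distributions on sets
that, for some $\omega\in\mathcal W$, contain exactly $\omega(k)$ extensions of
the encoding of each $k$. These sources are private. Given a one-bit function
of the new keys, let $\Ext(k)$ be its majority value on the extensions of $k$,
and take the corresponding $\omega$. Since $\omega(k)\le2^{t-1}$, we can choose
all $\omega(k)$ extensions among those with the majority value.
\end{proof}

Call $(\bp,\bp')$ an \emph{opposite pair} if either $\bp=\bp'=0$, or $\bp$ and
$\bp'$ are positive multiples of $(1,-\kappa)$ and $(-1,\kappa)$, respectively,
for some $\kappa>0$.

\begin{lemma}[Opposite pairs]\label{lem:opposite}
\leavevmode
\begin{enumerate}
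\item Let $0<\theta\le1\le\Lambda$, and let $Y$ be a finitely supported random
vector in $\R^2$ with $\E Y=0$ and $Y\le\Lambda$. There is an opposite pair
$(\bp,\bp')$ such that each of the events $Y\ge\bp-\theta$ and
$Y\ge\bp'-\theta$ has probability $\Omega((\theta/\Lambda)^5)$.
\item If $(\bp,\bp')$ and $(\bq,\bq')$ are opposite pairs, then one of the
segments $[\bp,\bq']$ and $[\bp',\bq]$ contains a nonnegative vector.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T=16\Lambda^2/\theta$. By Markov's inequality for the coordinates of
$\Lambda-Y$, the vector $Y$ lies outside $[-T,\Lambda]^2$ with probability at
most $\theta/(8\Lambda)$. Cover this box by $N=O((\Lambda/\theta)^4)$ disjoint
squares of side $\theta/2$. Let $A$ be the event that $Y$ lies in a square of
probability at least $\pi=\theta/(8\Lambda N)$. Then
$\Pr[A^c]\le\theta/(4\Lambda)$, so $\E[Y\ind_A]\ge-\theta/4$ and
$\E[Y\mid A]\ge-\theta/2$.

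Call $\bp$ \emph{likely} if $\Pr[Y\ge\bp-\theta]\ge\pi$. A point below a likely
point is likely. If $y$ is a value taken by $Y$ on $A$, then $y+\theta/2$ is
likely, and the convex hull of these points contains a nonnegative vector.
Move this vector in direction $(1,1)$ to the boundary of the hull. We obtain a
nonnegative vector on a segment between two likely points. Subtracting it from
both endpoints gives two likely points whose segment contains $0$. If one of
them is nonnegative, then $0$ is likely and we take $\bp=\bp'=0$. Otherwise
each has a negative coordinate, and in a suitable order they form an opposite
pair.

Item~2 is clear if one of the pairs is zero. Otherwise let $\kappa_p,\kappa_q$
be their parameters. If $\kappa_q\ge\kappa_p$, then
$(1,-\kappa_p)+(-1,\kappa_q)\ge0$, and a positive multiple of this vector lies
on $[\bp,\bq']$. The other case is symmetric.
\end{proof}

\section{The construction}\label{sec:construction}
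Let $\theta$ be a power of $1/2$ that is smaller than a suitable absolute
constant. We have not optimized the constants below. Put
\[
 s=256/\theta,\qquad Q=\theta^{-80},
\]
and assume for now that $B=2^b\ge Q$. The message set is $V=\F_{2^b}$. When we
speak of intervals of messages, we identify $V$ with $\{0,\dots,B-1\}$. Fix a
set $D\subseteq V$ of size $\theta^{-32}$.

Both share alphabets are $X=V^{12}\times V$, with elements $x=(\vec x,x_*)$.
Define
\[
 \Rec(x,y)=\langle\vec x,\vec y\rangle+x_*+y_*,\qquad
 z[m,a]=\bigl(a,\ m+z_*+\langle a,\vec z\rangle\bigr)
 \quad(z\in X,\ m\in V,\ a\in V^{12}).
\]
Thus $z[m,a]$ is the share with vector part $a$ that reconstructs to $m$
together with $z$. A \emph{side} is an element of $\{L,R\}$, and a \emph{rule}
is a triple $(\sigma,a,a')$ consisting of a side and two vectors in $V^{12}$. A
key consists of:
\begin{itemize}
\item two \emph{anchors} $z,w\in X$;
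\item a \emph{base}, which is a partition of $V$ into $37$ possibly empty
intervals, with a rule for each;
\item a hash function $h$ with either $2$ or $Q$ values, obtained by
truncating a polynomial of degree at most two over $V$ to $1$ or $\log Q$
bits; its fibres are called \emph{buckets};
\item two vectors $e,e'\in V^{12}$ and at most $s$ \emph{patches}, which assign
pairs $(\sigma,c)\in\{L,R\}\times D$ to distinct values of $h$.
\end{itemize}
The key gives each message $m$ a side $\sigma_m$ and a vector $a_m$. If $h(m)$
has a patch $(\sigma,c)$, then $(\sigma_m,a_m)=(\sigma,e+ce')$. Otherwise
$(\sigma_m,a_m)=(\sigma,a+ma')$, where $(\sigma,a,a')$ is the rule of the
interval containing $m$. The shares are
\begin{equation}\label{eq:sharing}
\begin{array}{c|cc}
\sigma_m&F(m,k)&G(m,k)\\\hline
L&w[m,a_m]&w\\
R&z&z[m,a_m]
\end{array}
\end{equation}
The scheme is symmetric in the two parties.

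\subsection{Correctness, privacy, and non-extractability}
\begin{lemma}[Correctness and privacy]\label{lem:correct}
The scheme is perfectly correct, and the uniform distribution on its key set
$\K$ is private.
\end{lemma}
\begin{proof}
Both rows of~\eqref{eq:sharing} reconstruct to $m$. For privacy, condition on
all parts of the key except the anchors, the vectors in the rules, and $e,e'$.
For each $m$ the side $\sigma_m$ is then fixed, and $a_m,z,w$ are independent
and uniform. Hence each share is uniform on $X$.
\end{proof}

From now on $x,y$ denote uniform elements of $X$, and $a$ a uniform element of
$V^{12}$, whenever we average over them. We need two second-moment estimates.

\begin{lemma}[Sampling]\label{lem:sampling}
Fix $m\in V$.
\begin{enumerate}
\item Let $\xi:X\to[-\Lambda,\Lambda]$. For all but a $\Lambda^2B^{-8}$
fraction of $z\in X$ we have $|\E_a\xi(z[m,a])-\E_x\xi(x)|\le B^{-2}$.
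\item Let $(\xi_{m'})_{m'\in V}$ be reals with $|\sum\xi_{m'}|\le\Lambda$ and
$\sum\xi_{m'}^2\le\Lambda^2$. For a random hash function $h$ with $Q$ values,
let $Z_m$ be the sum of $\xi_{m'}$ over all $m'\ne m$ in the bucket of $m$.
Then $\E|Z_m|\le2\Lambda/\sqrt Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For uniform $z$, the last coordinates of the $B^{12}$ shares $z[m,a]$ are
uniform and pairwise independent. So $\E_a\xi(z[m,a])$ has mean $\E_x\xi(x)$
and variance at most $\Lambda^2B^{-12}$, and item~1 follows from Chebyshev's
inequality. The values of $h$ are three-wise independent, so the events
$h(m')=h(m)$ for $m'\ne m$ are pairwise independent, each with probability
$1/Q$. Hence $\E Z_m^2\le\Lambda^2/Q+(2\Lambda/Q)^2\le4\Lambda^2/Q$.
\end{proof}

Until the end of the proof of Lemma~\ref{lem:patch}, fix a pair $\Phi$ of null
tests such that
\begin{equation}\label{eq:bounded}
 \Phi(k)\le1\qquad\text{for every }k\in\K.
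\end{equation}
Our goal is a key with $\Phi(k)>-300\theta$. Write $\Phi$ in the
form~\eqref{eq:test} with $f_m,g_m:X\to\R^2$. Subtracting from each of these
functions its mean changes neither $\Phi$ nor the identities
$\sum_mf_m=\sum_mg_m=0$. So we assume that $\E_xf_m(x)=\E_yg_m(y)=0$ for all
$m$.

Call a first anchor $z$ \emph{typical} if $|\E_ag_m(z[m,a])|\le B^{-2}$ for all
$m$. Call a second anchor $w$ \emph{typical} if $|\E_af_m(w[m,a])|\le B^{-2}$
for all $m$.

\begin{lemma}[A crude bound]\label{lem:crude}
All values of all $f_m$ and $g_m$ have norm at most $2B$. A uniform first or
second anchor is typical except with probability $8B^{-5}$.
\end{lemma}
\begin{proof}
Fix a coordinate and regard the $f_m$ as real-valued. Let
$\Lambda=f_{m_0}(x_0)\ge0$ be the largest value taken by any of them. Since
$\sum_mf_m=0$, all values lie in $[-(B-1)\Lambda,\Lambda]$.

Take a key with no patches and the single rule $(L,a,a')$, where $w,a,a'$ are
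uniform conditioned on $F(m_0,k)=x_0$. Its second share is constant, so the
$g_m$ contribute zero to $\Phi(k)$. For $m\ne m_0$, the vectors $a_m=a+ma'$ and
$\vec w$ are still independent and uniform. The last coordinate of $F(m,k)$ is
a constant plus $\langle a_m+\vec x_0,\vec w\rangle$, which is uniform unless
$a_m=\vec x_0$. Thus $F(m,k)$ is within distance $B^{-12}$ of uniform, and
$\E f_m(F(m,k))\ge-B^{-11}\Lambda$. Taking expectations in~\eqref{eq:bounded}
gives $\Lambda-B^{-10}\Lambda\le1$, so $\Lambda\le2$.

The same argument applies to the $g_m$. The last assertion follows from
Lemma~\ref{lem:sampling}(1) and a union bound over the $B$ messages and two
coordinates.
\end{proof}

\begin{lemma}[Few messages are influential]\label{lem:few}
For typical $z$,
\begin{equation}\label{eq:column}
 \sum_m|f_m(z)|^2\le32,\qquad\#\{m:|f_m(z)|>\theta/2\}\le32/\theta.
\end{equation}
Moreover,
\begin{equation}\label{eq:average}
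 \sum_m\E_x|f_m(x)|^2\le33,\qquad\sum_m\Pr_x[|f_m(x)|>\theta/2]\le33/\theta.
\end{equation}
The same bounds hold for the $g_m$, with typical $w$ in place of $z$.
\end{lemma}
\begin{proof}
Let $A$ be a union of at most $s$ buckets of one hash function. Using patches,
a key can take side $R$ on $A$ and side $L$ elsewhere. Fix $z$, and
average~\eqref{eq:bounded} over $w$ and the remaining vectors of such a key. A
message with side $L$ contributes zero, and a message with side $R$
contributes at least $f_m(z)-B^{-2}$. Hence $\sum_{m\in A}f_m(z)\le2$.
Exchanging the sides gives the same bound for the complement of $A$. As
$\sum_mf_m(z)=0$, we obtain
\begin{equation}\label{eq:buckets}
 \Bigl|\sum_{m\in A}f_m(z)\Bigr|\le2.
\end{equation}

Let $\xi_m$ be a fixed coordinate of $f_m(z)$. If $A=h^{-1}(0)$ for a random
two-valued $h$, then $\sum_{m\in A}\xi_m$ has variance $\frac14\sum_m\xi_m^2$.
By~\eqref{eq:buckets}, $\sum_m\xi_m^2\le16$. This gives the first bound
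in~\eqref{eq:column}.

Next suppose that $\xi_m>\theta/2$ on a set $H$ of $8/\theta$ messages. A
random $Q$-valued $h$ is injective on $H$ except with probability $|H|^2/Q$.
By Lemma~\ref{lem:sampling}(2), $\sum_{m\in H}|Z_m|<1$ except with probability
$8|H|/\sqrt Q$. For an $h$ with both properties, the sum of the $\xi_m$ over
the buckets meeting $H$ exceeds $3$, contrary to~\eqref{eq:buckets}. Applying
this to both signs and both coordinates completes~\eqref{eq:column}.

Finally, by Lemma~\ref{lem:crude} the atypical $x$ contribute at most
$32B^{-2}$ to either sum in~\eqref{eq:average}.
\end{proof}

Given anchors $z,w$, define the \emph{increments}
\[
 \Delta_m(L,a)=f_m(w[m,a])-f_m(z),\qquad
 \Delta_m(R,a)=g_m(z[m,a])-g_m(w).
\]
Since $\sum_m(f_m(z)+g_m(w))=0$, every key with these anchors satisfies
\begin{equation}\label{eq:increments}
 \Phi(k)=\sum_m\Delta_m(\sigma_m,a_m).
\end{equation}
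Define the \emph{truncation} $\tau$ and the \emph{cost} $\gamma$ of
$\bp\in\R^2$ by
\[
 (\tau(\bp),\gamma(\bp))=
 \begin{cases}(\bp,|\bp|^2)&\text{if }|\bp|\le\theta,\\
 (0,\theta)&\text{if }|\bp|>\theta.\end{cases}
\]
Call $(\sigma,a)$ \emph{neutral for $m$} if $|\Delta_m(\sigma,a)|\le\theta^2$.

\begin{lemma}[Choosing the anchors]\label{lem:anchors}
There are anchors $z,w$ and a distribution on sides such that:
\begin{enumerate}
\item for $\sigma$ drawn from this distribution, the vector
$\sum_m\E_{\sigma,a}\tau(\Delta_m(\sigma,a))$ is at least $-3\theta$ and has
norm $O(1/\theta)$;
\item for each side $\sigma$,
\[
 \sum_m\E_a\gamma(\Delta_m(\sigma,a))\le200,\quad
 \sum_m\E_a|\Delta_m(\sigma,a)|^2\le200,\quad
 \Bigl|\sum_m\E_a\Delta_m(\sigma,a)\Bigr|\le1;
\]
\item for every $m$ there is a side $\sigma$ with
$\Pr_a[(\sigma,a)\text{ is neutral for }m]\ge\theta^{30}/2$.
\end{enumerate}
\end{lemma}
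\begin{proof}
Choose $z$ and $w$ independently and uniformly. We first work with the
\emph{ideal} increments $f_m(x)-f_m(z)$ and $g_m(y)-g_m(w)$, each of which
involves only one anchor, and pass to the real increments at the end.

For typical $z$, Lemma~\ref{lem:few} gives
\begin{equation}\label{eq:ideal}
 \sum_m\E_x|f_m(x)-f_m(z)|^2\le130,\qquad
 \sum_m\Pr_x[|f_m(x)-f_m(z)|>\theta]\le65/\theta,
\end{equation}
so the expected total cost is at most $195$. The same holds for the $g_m$ and
typical $w$.

\emph{A nearly nonnegative combination.} Put
\[
 v(z)=\sum_m\E_x\tau(f_m(x)-f_m(z)),\qquad
 u(w)=\sum_m\E_y\tau(g_m(y)-g_m(w)).
\]
Without truncation these sums would vanish, and
$|\bp-\tau(\bp)|\le|\bp|^2/\theta$. Hence $|v(z)|\le130/\theta$ for typical
$z$. Since $\tau$ is odd, exchanging $x$ and $z$ shows that $\E_zv(z)=0$. Also
$|v(z)|\le B\theta$ for all $z$, so by Lemma~\ref{lem:crude} the mean of $v$
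over typical $z$ has norm at most $\theta$. The same statements hold for $u$.

Apply Lemma~\ref{lem:opposite}(1), with $\Lambda=131/\theta$, to $v$ and $u$
restricted to typical anchors and centered. Then apply
Lemma~\ref{lem:opposite}(2) to the two opposite pairs. We obtain
$\lambda\in[0,1]$ such that, with probability $\Omega(\theta^{20})$,
\begin{equation}\label{eq:good}
 z\text{ and }w\text{ are typical}\qquad\text{and}\qquad
 \lambda v(z)+(1-\lambda)u(w)\ge-2\theta.
\end{equation}

\emph{Neutral choices.} Say that $z$ is \emph{isolated at $m$} if
$\Pr_x[|f_m(x)-f_m(z)|\le\theta^2]<\theta^{30}$, and define this for $w$ in the
same way using $g_m$. Let $\alpha_m$ be the probability that $z$ is typical and
isolated at $m$, and let $\beta_m$ be the probability that $w$ is isolated at
$m$. For typical $z$ we have $f_m(z)\in[-6,6]^2$. Cover this box by
$O(\theta^{-4})$ squares of side $\theta^2$. If $z$ is isolated at $m$, then
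$f_m(z)$ lies in a square of probability less than $\theta^{30}$. Thus
$\alpha_m=O(\theta^{26})$. By Markov's inequality and~\eqref{eq:average},
\[
 \sum_m\beta_m\le2\sum_m\Pr_{y,w}[|g_m(y)-g_m(w)|>\theta^2]=O(\theta^{-4}).
\]
By independence, the probability that $z$ is typical and both anchors are
isolated at a common message is at most
$\sum_m\alpha_m\beta_m=O(\theta^{22})$.

\emph{Passing to the real increments.} Consider five statistics of an
increment $\bp$: the two coordinates of $\tau(\bp)$, the cost $\gamma(\bp)$,
the square $|\bp|^2$, and the indicator of $|\bp|\le\theta^2$. By
Lemma~\ref{lem:crude} each is bounded by $16B^2$. For the left side, fix $z$
and apply Lemma~\ref{lem:sampling}(1) to the random anchor $w$. For the right
side, exchange their roles. Except with probability $O(B^{-3})$, for all $m$
and both sides, the real and ideal means of each statistic differ by at most
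$B^{-2}$.

The two exceptional probabilities sum to less than the probability
of~\eqref{eq:good}. Fix anchors that satisfy~\eqref{eq:good} and avoid both
exceptions, and give side $L$ probability $\lambda$. Passing to the real
increments changes each sum over $m$ by at most $1/B\le\theta$. This gives
items~1 and~3 and the first two bounds in item~2. The last bound in item~2
holds because the anchors are typical.
\end{proof}

Fix these anchors. We use the following theorem of Stromquist and
Woodall~\cite{SW85}: \emph{given $n$ non-atomic probability measures on an
interval and $\lambda\in[0,1]$, some union of at most $n$ subintervals has
measure $\lambda$ under each of them.}

\begin{lemma}[Choosing the base]\label{lem:base}
There is a base whose increments $\Delta^\circ_m$, in the absence of patches,
satisfy
\[
 \sum_m\tau(\Delta^\circ_m)\ge-75\theta,\qquad
 \Bigl|\sum_m\tau(\Delta^\circ_m)\Bigr|=O(1/\theta),\qquad
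 \sum_m\gamma(\Delta^\circ_m)\le201.
\]
\end{lemma}
\begin{proof}
To a rule $\rho=(\sigma,a,a')$ associate the step function
$\xi_\rho:[0,B)\to[-\theta,\theta]^3$ whose value on $[m,m+1)$ consists of the
truncation and the cost of $\Delta_m(\sigma,a+ma')$. Draw $\sigma$ as in
Lemma~\ref{lem:anchors}, and draw $a,a'$ uniformly. The first two coordinates
of $\E_\rho\int\xi_\rho$ form the vector in item~1 of that lemma, and the third
is at most $200$. By Carath\'eodory's theorem, this mean is a convex
combination of the integrals of four rules.

Let $\xi,\xi'$ be step functions with values in $\R^3$, and let
$\lambda\in[0,1]$. Apply the Stromquist--Woodall theorem to the positive and
negative parts of the coordinates of $\xi-\xi'$, normalizing those that are
nonzero. We get a union $A$ of at most six intervals with
$\int_A(\xi-\xi')=\lambda\int(\xi-\xi')$. The function equal to $\xi$ on $A$
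and to $\xi'$ elsewhere has integral $\lambda\int\xi+(1-\lambda)\int\xi'$.

Three such merges realize the convex combination exactly, by an assignment of
rules to $[0,B)$ with at most $36$ break points. Round the break points down to
integers. This changes the assignment on a set of length at most $36$, and
hence each coordinate of the integral by at most $72\theta$.
\end{proof}

\begin{lemma}[Choosing the patches]\label{lem:patch}
Some key satisfies $\Phi(k)>-300\theta$.
\end{lemma}
\begin{proof}
Take the base from Lemma~\ref{lem:base}, and let
$H=\{m:|\Delta^\circ_m|>\theta\}$. The bound on the cost gives
$|H|\le201/\theta\le s$ and $\sum_m|\tau(\Delta^\circ_m)|^2\le201$.

Choose $e,e'$ uniformly. The vectors $e+ce'$ with $c\in D$ are uniform and
pairwise independent. Fix $m\in H$. By Lemma~\ref{lem:anchors}(3) and
Chebyshev's inequality, the probability that no $(\sigma,e+ce')$ is neutral for
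$m$ is at most $2\theta^{-30}/|D|=2\theta^2$. So, except with probability
$O(\theta)$, every $m\in H$ has a neutral choice $(\sigma(m),e+c(m)e')$.

For each $(\sigma,c)$, the sum $\sum_m\Delta_m(\sigma,e+ce')$ is the value of
$\Phi$ at a key with the single rule $(\sigma,e+ce',0)$. Each of its
coordinates is therefore at most $1$. By Lemma~\ref{lem:anchors}(2) each has
mean at least $-1$, and hence mean absolute value at most $3$. By Markov's
inequality and Lemma~\ref{lem:anchors}(2), except with probability
$O(|D|\theta^{33})=O(\theta)$, all pairs $(\sigma,c)$ satisfy
\begin{equation}\label{eq:candidates}
 \Bigl|\sum_m\Delta_m(\sigma,e+ce')\Bigr|\le\theta^{-33},\qquad
 \sum_m|\Delta_m(\sigma,e+ce')|^2\le\theta^{-33}.
\end{equation}
Fix $e,e'$ for which the neutral choices exist and~\eqref{eq:candidates} holds.

Now choose a random $Q$-valued $h$. For $m\in H$ let
\[
 Z_m=\sum_{m'\ne m:\ h(m')=h(m)}
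 \bigl(\Delta_{m'}(\sigma(m),e+c(m)e')-\tau(\Delta^\circ_{m'})\bigr).
\]
By~\eqref{eq:candidates} and Lemma~\ref{lem:base}, we may apply
Lemma~\ref{lem:sampling}(2) to each coordinate with $\Lambda=\theta^{-34}$.
This gives $\E\sum_{m\in H}|Z_m|=O(\theta^{-35}/\sqrt Q)=O(\theta^5)$. Also $h$
is injective on $H$ except with probability $s^2/Q$. Fix an $h$ that is
injective on $H$ and has $\sum_{m\in H}|Z_m|\le\theta$.

For each $m\in H$, give $h(m)$ the patch $(\sigma(m),c(m))$. Every other
message $m'$ in that bucket lies outside $H$, so
$\tau(\Delta^\circ_{m'})=\Delta^\circ_{m'}$. By~\eqref{eq:increments}, the
resulting key satisfies
\[
 \Phi(k)=\sum_m\tau(\Delta^\circ_m)
 +\sum_{m\in H}\Delta_m(\sigma(m),e+c(m)e')+\sum_{m\in H}Z_m
 \ge-75\theta-201\theta-\theta.\qedhere
\]
\end{proof}

\begin{lemma}[Every bit can be made almost constant]\label{lem:noext}
For every $\Ext:\K\to\{0,1\}$ there is a private distribution under which one
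of the two outputs has probability less than $300\theta$.
\end{lemma}
\begin{proof}
Private distributions exist by Lemma~\ref{lem:correct}. If the claim fails,
Lemma~\ref{lem:dual} gives a pair of null tests with
$\Phi(k)\in\mathcal Z_{300\theta}$ for all $k$. This pair
satisfies~\eqref{eq:bounded} and contradicts Lemma~\ref{lem:patch}.
\end{proof}

\subsection{Bit strings and running time}
To obtain flat sources we round the distribution of Lemma~\ref{lem:noext} to
integer weights, without losing perfect privacy.

\begin{lemma}[Rounding]\label{lem:round}
For every private $P$ and every positive integer $N$ there is an
integer-valued private weighting $\omega$ with $\|\omega\|_1\ge N$ and
$\|\omega-NP\|_1\le18B|\K|^2$.
\end{lemma}
\begin{proof}
Start with $\omega(k)=\lfloor NP(k)\rfloor$. For each party and each message,
consider the histogram of that party's share under $\omega$. All histograms
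have the same total. Since $P$ is private, a party's histogram for $m$ is
within $2|\K|$ in $\ell_1$ of its histogram for the message $0$. So at most
$|\K|$ transfers of one unit between share values make the two equal.

Consider a transfer from $x$ to $x'$ in the first party's histogram for $m$.
If $\vec x\ne\vec x'$, then $\Rec(x,w)=m$ and $\Rec(x',w)=m$ are independent
linear equations in $w$, and so have a common solution. Take two keys with this
anchor $w$, with no patches and only side $L$, that are identical except on the
interval $\{m\}$. There they use the rules $(L,\vec x,0)$ and $(L,\vec x',0)$.
Moving one unit of weight from the first key to the second performs the
transfer and changes no other histogram. We allow negative weights for the
moment. If $\vec x=\vec x'$, use two moves through a share with a different
vector part. The second party is symmetric.

After at most $4B|\K|$ moves the histograms do not depend on the message, and
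$\|\omega-NP\|_1\le9B|\K|$. Add $9B|\K|$ to every weight. The weights become
nonnegative, their total is at least $N$, and the weighting is private by
Lemma~\ref{lem:correct}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the largest admissible $\theta$ with $301\theta\le\eps$, so that
$\theta=\Theta(\eps)$. If $2^b<Q$, carry out the construction with $\log Q$ in
place of $b$ and use only $2^b$ of the messages. Each share has
$13\max\{b,\log Q\}$ bits, which proves item~1.

The anchors, the base, the hash function, and $e,e'$ occupy $O(\log B)$ bits,
and each patch occupies $O(\log(1/\theta))$ bits. Listing these components
encodes a key by $d_0=O(b+\eps^{-1}\log(1/\eps))$ bits. Choose $C$ so that
$d_0+2\le d_*$. Put $t=d-d_0\ge3d_0$ and $N=2^{t-2}$. Since $|\K|\ge B^{26}$,
we have $N\ge|\K|^3/4\ge18B|\K|^2/\theta$.

Let $\mathcal W$ be the family of integer-valued private weightings with total
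weight between $N$ and $2N=2^{t-1}$. By Lemmas~\ref{lem:noext}
and~\ref{lem:round}, for every $\Ext:\K\to\{0,1\}$ some $\omega\in\mathcal W$
gives one output weight at most $301\theta N\le\eps\|\omega\|_1$.
Lemma~\ref{lem:flat} now gives item~3, with flat sources of min-entropy at
least $\log N=d-d_0-2\ge d-d_*$.

Sharing consists of parsing the key, looking up one patch or interval, and a
constant number of field operations. Reconstruction takes a constant number of
field operations.
\end{proof}

\section{Extracting a very biased coin}\label{sec:upper}
We now show that $\eps$ cannot be much smaller than $1/d$. The extractor is the
sign of a null test that is bounded away from zero on every key.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $T=32(d+1)$, so that $B\ge2T^2$. Fix a key $k$, and let $m$ be uniform.
Call a value of a share \emph{heavy} if it has probability more than $1/T$, and
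\emph{light} otherwise. Each share has fewer than $T$ heavy values. By
correctness, at most $T^2\le B/2$ messages have two heavy shares. So for one of
the parties the light values have total probability $\pi\ge1/4$. Call such a
party \emph{active} for $k$, choosing one if both qualify.

Label the two share alphabets by independent uniformly random functions $f,g$
with values in $\{0,1\}$. By Hoeffding's inequality, the light values of the
active party that have label $1$ have total probability within $\pi/4$ of
$\pi/2$, except with probability $2\exp(-\pi T/8)<2^{-d}$. We can therefore fix
$f,g$ so that, for every key, the active party's label takes each value on at
least a $1/16$ fraction of the messages.

Next sample $n=512(d+1)$ independent uniform messages $m_1,\dots,m_n$. For a
fixed key, each of the active party's two labels occurs at least $n/32$ times
in the sample, except with probability $2\exp(-n/512)<2^{-d}$. Fix a sample for
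which this holds for all keys. Define the null tests
\[
 \varphi_1(k)=f(F(m_1,k))-\frac1n\sum_{j=1}^nf(F(m_j,k)),\qquad
 \varphi_2(k)=g(G(m_1,k))-\frac1n\sum_{j=1}^ng(G(m_j,k)),
\]
and let $\varphi=\varphi_1+\varphi_2/(2n)$. Both $\varphi_1$ and $\varphi_2$ are
multiples of $1/n$ of absolute value at most $1-1/n$, so $|\varphi|\le1$. If
$\varphi_1(k)\ne0$, then $|\varphi(k)|\ge1/(2n)$. If $\varphi_1(k)=0$, then the
first party's label is constant on the sample. The second party is then
active, so $|\varphi_2(k)|\ge1/32$. In both cases $|\varphi(k)|\ge1/(64n)$.

Let $\Ext(k)$ record the sign of $\varphi(k)$. Under a private distribution
$\varphi$ has mean zero. If one of the signs has probability $p$, it follows
that $p\ge(1-p)/(64n)$. Hence $p\ge1/(64n+1)\ge2^{-16}/(d+1)$.
\end{proof}

\section{Short keys}\label{sec:short}
In the gadget of~\cite{Agg26}, each central key combines one left key with one
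right key, and these combinations form a perfect matching. We replace the
matching by an expander and allow the two sides to carry different weights.

\subsection{The construction}
Let $U=\mathbb Z_n^2$ with $n=2^{\lceil b/2\rceil}$. Let
\[
 A_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
 A_2=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad
 \Theta=\begin{pmatrix}0&1\\1&1\end{pmatrix},
\]
and let $e_1,e_2$ be the standard basis. The maps $x\mapsto A_ix$ and
$x\mapsto A_ix+e_i$ for $i=1,2$, together with their inverses, define the
$8$-regular Margulis--Gabber--Galil graph on $U$. Its second eigenvalue is at
most $5\sqrt2$; see~\cite{GG81} and~\cite[Section~8]{HLW06}. Add eight copies
of the identity, and form all $S=16^r$ compositions of $r$ maps from this list.
Index them as $\pi_\kappa$ with $\kappa\in\F_S$. Each $\pi_\kappa$ is an affine
permutation of $U$ whose linear part is the identity modulo $2$. The average of
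their permutation matrices $M_\kappa$ is within $0.95^r$, in operator norm, of
the projection onto constants.

Let $W=\F_S^4$ and $I=U\times W$. Define a regular bipartite graph $\Gamma$ on
two copies of $I$ by joining $(x,p)$ to $(\pi_{\langle p,q\rangle}(x),q)$ for
every $q\in W$. There is a key $L_i$ for each left vertex $i=(x,p)$, a key
$R_j$ for each right vertex $j=(y,q)$, and a key $C_{ij}$ for each edge. A
message $m\in U$ is shared as follows, where $\bar i$ and $\bar j$ are copies
of $i$ and $j$ marked by a tag bit:
\[
\begin{array}{c|cc}
\text{key }k&F(m,k)&G(m,k)\\\hline
L_i&(x+m,p)&\bar i\\
R_j&\bar j&(y+\Theta m,q)\\
C_{ij}&(x+m,p)&(y+\Theta m,q)
\end{array}
\]
A weighting $\omega$ of the keys is \emph{balanced}, with loads $\alpha$ and
$\beta$, if
\begin{equation}\label{eq:balanced}
 \omega(L_i)+\sum_j\omega(C_{ij})=\alpha\quad\text{for all }i,\qquad
 \omega(R_j)+\sum_i\omega(C_{ij})=\beta\quad\text{for all }j.
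\end{equation}

\subsection{Correctness, privacy, and non-extractability}
\begin{lemma}[Correctness and privacy]\label{lem:correct-short}
The scheme is perfectly correct, and every balanced distribution is private.
\end{lemma}
\begin{proof}
The matrices $\Theta$ and $\Theta-\mathrm{Id}$ have odd determinant. If one
share is tagged, it identifies the key, and the other share then gives $m$.
Otherwise the shares $(x',p)$ and $(y',q)$ reveal $\kappa=\langle p,q\rangle$.
Then $y'-\pi_\kappa(x')=(\Theta-A)m$, where $A$ is the linear part of
$\pi_\kappa$, and $\Theta-A$ is invertible because its determinant is odd.

Under a balanced distribution, every untagged first share has probability
$\alpha$, and the tagged first share $\bar j$ has the probability of $R_j$.
Neither depends on $m$. The second share is symmetric.
\end{proof}

\begin{lemma}[Expansion]\label{lem:expand}
If a set of left vertices and a set of right vertices both have density more
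than $\lambda=0.95^r+16^{-r}$, then $\Gamma$ has an edge between them.
\end{lemma}
\begin{proof}
For an additive character $\chi$ of $\F_S$, let
$\widehat M_\chi=\E_\kappa\chi(\kappa)M_\kappa$, and let $H_\chi$ be the
$W\times W$ matrix with entries $\chi(\langle p,q\rangle)/|W|$. By Fourier
inversion, the normalized biadjacency matrix of $\Gamma$ is
$\sum_\chi\widehat M_\chi\otimes H_\chi$. The term of the trivial character is
within $0.95^r$ of the projection onto constants. For any other $\chi$ the rows
of $H_\chi$ are orthogonal, so $\|H_\chi\|=S^{-2}$, while
$\|\widehat M_\chi\|\le1$. The whole matrix is therefore within $\lambda$ of
that projection. Between sets of densities $\mu,\nu>\lambda$, the fraction of
edges is at least $\mu\nu-\lambda\sqrt{\mu\nu}>0$.
\end{proof}

The following inequality takes the place of the parity argument
in~\cite{Agg26}.

\begin{lemma}[The constant $1/4$]\label{lem:quarter}
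Let $(\bp,\bp')$ and $(\bq,\bq')$ be opposite pairs, and let $\eps>1/4$. Then
$\mathcal Z_\eps$ cannot contain all of these four points and all of the sums
$\bp+\bq$, $\bp+\bq'$, $\bp'+\bq$, $\bp'+\bq'$.
\end{lemma}
\begin{proof}
Suppose that it does, and divide everything by $\eps$. Each of the eight points
now has both coordinates less than $3$ and some coordinate at most $-1$. In
particular neither pair is zero. Write
\[
 \bp=(p_0,-p_1),\quad\bp'=(-p_0',p_1'),\quad
 \bq=(q_0,-q_1),\quad\bq'=(-q_0',q_1'),
\]
where all eight numbers are positive. We have $p_1,p_0',q_1,q_0'\ge1$, and
$p_0p_1'=p_1p_0'$ and $q_0q_1'=q_1q_0'$. The sums $\bp+\bq$ and $\bp'+\bq'$
give $p_0+q_0<3$ and $p_1'+q_1'<3$. The other two sums give
\[
 \bigl(q_0'\ge p_0+1\ \text{ or }\ p_1\ge q_1'+1\bigr)\quad\text{and}\quad
 \bigl(p_0'\ge q_0+1\ \text{ or }\ q_1\ge p_1'+1\bigr).
\]
If $q_0'\ge p_0+1$ and $p_0'\ge q_0+1$, then
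\[
 p_1'+q_1'\ge\frac{q_0+1}{p_0}+\frac{p_0+1}{q_0}\ge2+\frac4{p_0+q_0}>3,
\]
a contradiction. Exchanging the two coordinates rules out the case
$p_1\ge q_1'+1$ and $q_1\ge p_1'+1$.

If $q_0'\ge p_0+1$ and $q_1\ge p_1'+1$, then
$q_0q_1'\ge(p_0+1)(p_1'+1)\ge4$, because $p_0p_1'\ge1$. By the Cauchy--Schwarz
inequality,
\[
 9>(p_0+q_0)(p_1'+q_1')\ge\Bigl(\sqrt{p_0p_1'}+\sqrt{q_0q_1'}\Bigr)^2\ge9,
\]
again a contradiction. Exchanging the two pairs rules out the last case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(1)]
Put $\eps=1/4+\eta/2$ and $\theta=\eta/8$. Choose $r=O(\log(1/\eta))$ so that
the number $\lambda$ in Lemma~\ref{lem:expand} is smaller than the probability
guaranteed by Lemma~\ref{lem:opposite}(1) for this $\theta$ and $\Lambda=1$.

Suppose that some $\Ext$ outputs each bit with probability at least $\eps$
under every balanced distribution. The balanced distributions are exactly those
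that give mean zero to all functions of the form
\[
 L_i\mapsto v_i,\qquad R_j\mapsto u_j,\qquad C_{ij}\mapsto v_i+u_j,
 \qquad\text{where }\sum_iv_i=\sum_ju_j=0.
\]
The uniform distribution on the keys $L_i$ is one of them. By
Lemma~\ref{lem:dual}, there are families $v_i,u_j\in\mathcal Z_\eps$, each with
mean zero, such that $v_i+u_j\in\mathcal Z_\eps$ on every edge.
Lemma~\ref{lem:opposite}(1) gives opposite pairs $(\bp,\bp')$ for the $v_i$ and
$(\bq,\bq')$ for the $u_j$. By Lemma~\ref{lem:expand}, some edge has
$v_i\ge\bp-\theta$ and $u_j\ge\bq-\theta$. Hence $\bp$, $\bq$, and $\bp+\bq$ lie
in $\mathcal Z_{\eps-2\theta}$. The same holds for the other three
combinations. As $\eps-2\theta>1/4$, this contradicts Lemma~\ref{lem:quarter}.

So for every $\Ext$ some balanced distribution gives one output, say $0$,
probability less than $1/4+\eta/2$. Scale it to total weight $N|I|$, where
$N=\lceil4/\eta\rceil$. Its loads are at most $N$. Round them up to integers
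by adding weight to the keys $L_i$ and $R_j$. This adds less than $2|I|$ in
total, so
\[
 \sum_k\omega(k)\bigl(\ind[\Ext(k)=0]-\tfrac14-\eta\bigr)<0.
\]
For fixed integer loads, the nonnegative solutions of~\eqref{eq:balanced} form
a polytope with integer vertices, because the incidence matrix of a bipartite
graph is totally unimodular~\cite[Chapter~19]{Sch86}. Some vertex satisfies the
same strict inequality. It is a nonzero balanced weighting with values in
$\{0,\dots,N\}$.

Apply Lemma~\ref{lem:flat} with $t=\lceil\log N\rceil+1$. Since
$|U|\le2^{b+1}$ and $\log|W|=O(\log(1/\eta))$, keys and shares have
$b+O(\log(1/\eta))$ bits. By Lemma~\ref{lem:entropy}, the sources have
min-entropy at least $\log|U|\ge b$. Finally, restrict the scheme to $2^b$ of
the messages.
\end{proof}

\subsection{A matching extractor}
We now consider an arbitrary perfectly correct scheme with $d$-bit keys. Put
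$\rho=2^{d-b}$, which is at least $1$ by Lemma~\ref{lem:entropy}. Discard the
keys that have probability zero under every private distribution. The first
step is to reduce the whole class to a single reference source.

\begin{lemma}[A reference source]\label{lem:reference}
There is a private $P^*$ such that $\E_P|\xi|\le(\rho\,\E_{P^*}\xi^2)^{1/2}$ for
every private $P$ and every $\xi:\K\to\R$.
\end{lemma}
\begin{proof}
The private distributions form a compact convex set, which contains a
distribution of full support. Let $P^*$ maximize $\prod_kP^*(k)$ over this set.
Differentiating in the direction of $P$ gives $\sum_kP(k)/P^*(k)\le2^d$. By
Lemma~\ref{lem:entropy}, $\sum_kP(k)^2/P^*(k)\le\rho$. The claim follows from
the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(2)]
We may assume that $b$ is large and $\rho\le b$, since otherwise the bound is
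trivial. The \emph{left fibres} of a key $k$ are the sets
$A_{k,x}=\{m:F(m,k)=x\}$, and its right fibres are defined in the same way from
$G$. Given $T\ge1$, call a fibre \emph{large} if it has more than $B/T$
elements, \emph{small} if it has at most $B/(b^2T)$ elements, and
\emph{medium} otherwise.

Let $J=\lfloor b/(8\log b)\rfloor$. The choices $T=b^{2j}$ with $0\le j<J$ give
disjoint ranges of medium sizes. Fix one of them such that, for $k\sim P^*$, a
uniform message lies in a medium left or right fibre of $k$ with probability at
most $2/J$. A key has fewer than $T\le B^{1/4}$ large fibres on each side. By
correctness, at most $T^2\le\sqrt B$ messages lie in a large fibre on both
sides.

For each first share $x$, let $W_x\subseteq\R^{\M}$ be spanned by the all-ones
vector and the indicators of all large fibres $A_{k,x}$, as $k$ varies. Let
$\Pi_x$ be the orthogonal projection onto $W_x$. Choose a uniform message $m_0$
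and independent uniform signs $\zeta(x)$, and set
\[
 f_m(x)=\zeta(x)\,(\mathrm{Id}-\Pi_x)_{m_0,m}.
\]
Since $W_x$ contains the all-ones vector, $\sum_mf_m=0$. Large fibres
contribute nothing to the null test $\sum_mf_m(F(m,k))$. This test therefore
equals $\psi_1(k)-N_1(k)$, where
\begin{align*}
 \psi_1(k)&=\zeta(F(m_0,k))\cdot
 \ind[\text{the left fibre containing $m_0$ is not large}],\\
 N_1(k)&=\sum_{x:\,A_{k,x}\text{ not large}}\zeta(x)\,
 (\Pi_x\ind_{A_{k,x}})(m_0).
\end{align*}
Averaging over $m_0$ and the signs gives
\[
 \E_{m_0,\zeta}\E_{P^*}N_1^2=\frac1B\sum_kP^*(k)
 \sum_{x:\,A_{k,x}\text{ not large}}\|\Pi_x\ind_{A_{k,x}}\|_2^2.
\]
The medium fibres contribute at most $2/J$, because
$\|\Pi_x\ind_A\|_2^2\le|A|$. For the small fibres, let $\mu$ be the
distribution of the first share under $P^*$. For every unit vector
$\xi\in\R^{\M}$ and every $x$, the Cauchy--Schwarz inequality and privacy give
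\[
 \sum_{k:\,A_{k,x}\text{ small}}P^*(k)\langle\xi,\ind_{A_{k,x}}\rangle^2
 \le\frac B{b^2T}\sum_m\xi(m)^2\Pr_{K\sim P^*}[F(m,K)=x]
 =\frac{B\mu(x)}{b^2T}.
\]
Sum this over an orthonormal basis of $W_x$ and over $x$. We have
$\mu(x)\le1/B$ by Lemma~\ref{lem:entropy}, and $\sum_x(\dim W_x-1)\le2^dT$. So
the small fibres contribute at most $(1+\rho T)/(b^2T)\le2/b$.

Define $\psi_2$ and $N_2$ in the same way for the second share, with signs
$\zeta'$. Let $N_3(k)$ be the indicator that both fibres of $k$ containing
$m_0$ are large. By the estimates above, we can fix $m_0,\zeta,\zeta'$ so that
$\E_{P^*}(N_1^2+N_2^2+N_3^2)=O(\log b/b)$. Define
\[
 h(k)=\begin{cases}
 \zeta(F(m_0,k))&\text{if the left fibre containing $m_0$ is not large},\\
 \zeta'(G(m_0,k))&\text{otherwise}.
 \end{cases}
\]
In the first case $h=\psi_1$. In the second case $\psi_1=0$, and $h=\psi_2$
unless $N_3=1$. Hence $|h-\psi_1-\psi_2/2|\le1/2+N_3$ at every key. For a
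private $P$ we have $\E_P\psi_i=\E_PN_i$ for $i=1,2$, so
Lemma~\ref{lem:reference} gives
\[
 |\E_Ph|\le\frac12+\E_P\bigl(|N_1|+|N_2|+N_3\bigr)
 \le\frac12+O\bigl(\sqrt{\rho\log b/b}\bigr).
\]
The extractor that outputs the sign $h(k)$ has error $|\E_Ph|/2$ on $P$.
\end{proof}

\end{document}
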